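# Limits to Extrapolation for Linearized Systems of Complex Equations in the $L_\infty$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constrained complex Chebyshev problem can be solved approximately by replacing each absolute value with $p$ linear inequalities. Streit proposed extrapolating the solutions of these linear programs, and one Richardson step roughly doubled the number of correct digits in his examples. That success is shown here to be exceptional. Let $N$ be the sum of the values of $p$ used, the angles in each linear program being equally spaced and prescribed in advance. For almost every feasible problem with positive optimal value, a given linear extrapolation cannot find that value with error $o(N^{-2})$. If in addition at most $2n$ inequalities are active, $n$ being the number of unknowns, a given stable extrapolation, linear or not, cannot find the solution vector with error $o(N^{-1})$. Stable means, roughly, that input errors are amplified by $o(p)$. A single linear program attains both orders, and the stability threshold is sharp up to logarithmic factors. The worst-case orders of convergence over all feasible problems are also determined. With $\ell$ general constraints the order for the value is $2^{1-\min(n,\ell)}$, whereas Streit's error estimate asserts order 2. Three examples are given.

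## I. Introduction

The linearization of complex Chebyshev problems is simple to implement, but high accuracy requires many angles and leads to ill-conditioned bases. This paper asks how much of that accuracy can be recovered by combining coarser solutions.

Let $m,n\ge1$ and $\ell\ge0$. The problem is that of Streit [1], with unknown row vector $z\in\mathbb C^n$.

**Problem.** Minimize $\varepsilon$ subject to

$$|zA_j-f_j|\le\varepsilon\ \ (j\le m),\qquad |zB_j-g_j|\le c_j\ \ (j\le \ell),\qquad |z_j-a_j|\le d_j\ \ (j\le n). \tag{1}$$

The radii $c_j,d_j$ are positive and the other data are complex. We call the three kinds of rows *residuals*, *constraints* and *bounds*. All $M=m+\ell+n$ rows are numbered consecutively and written

$$|r_j(z)|\le\rho_j(\varepsilon),\qquad r_j(z)=zH_j-b_j .$$

Thus $\rho_j(\varepsilon)=\varepsilon$ for $j\le m$, and $\rho_j$ is constant otherwise. Put $x=(z,\varepsilon)\in\mathbb R^{2n+1}$. A solution is denoted by $x^*=(z^*,\varepsilon^*)$, and $\rho_j^*=\rho_j(\varepsilon^*)$. Row $j$ is *active* if $|r_j(z^*)|=\rho_j^*$.

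**Linearized Problem.** Given an integer $p\ge4$ and rotations $\beta\in\mathbb R^M$, minimize $\varepsilon$ subject to

$$\operatorname{Re}\big(e^{-i\theta}r_j(z)\big)\le\rho_j(\varepsilon),\qquad \theta=\beta_j+2\pi k/p,\quad 0\le k<p,\quad 1\le j\le M. \tag{2}$$

These inequalities confine $r_j(z)$ to a regular polygon. They imply $\varepsilon\ge0$ and

$$|r_j(z)|\le\rho_j(\varepsilon)\sec(\pi/p). \tag{3}$$

The *tight set* of a solution consists of the names $(j,k)$ for which equality holds in (2). An *optimal basis* is a set of $2n+1$ independent inequalities, tight at a solution, whose dual weights are nonnegative.

The algorithm of [1] takes $\beta=0$ and $p=4,8,16,\dots$. It is stated there that the vectors converge linearly and the values quadratically, and Richardson extrapolation is suggested. We consider a much wider class of procedures.

Fix a list of linearizations, numbered $q=1,2,\dots$, with $p_q\to\infty$ and arbitrary rotations. Let $x^{(q)}$ be the solution of the $q$-th, taking the lexicographically least if there are several. At stage $k$, a *scheme* uses a prescribed finite set $Q_k$ of these linearizations. Its output $\hat x_k=(\hat z_k,\hat\varepsilon_k)$ is a function of $k$ and of their solutions and tight sets. We assume that

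$$N_k=\sum_{q\in Q_k}p_q\to\infty .$$

The scheme is *linear* if, for fixed tight sets, $\hat x_k$ is an affine function of the $x^{(q)}$. No bound is placed on the coefficients.

The scheme has *sensitivity* $S_k=\sum_q\kappa_{kq}/p_q$ if, for any fixed tight sets, changing the inputs by $\Delta x^{(q)}$ changes $\hat z_k$ by at most $\sum_q\kappa_{kq}|\Delta x^{(q)}|$. It is *stable* if $S_k\to0$. Every limit-preserving linear transformation of the doubling sequence is stable, since the Toeplitz conditions make its absolute row sums bounded and its columns tend to zero. This includes Richardson extrapolation of every order.

"Almost every problem" refers to Lebesgue measure on the data, restricted to feasible problems with $\varepsilon^*>0$. Almost every problem has between $n+1$ and $2n+1$ active rows (Theorem 2).

**Theorem 1.** *Fix $m,n,\ell$ and a scheme. The following hold for almost every problem.*

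*(a) If the scheme is linear, then $\limsup N_k^2|\hat\varepsilon_k-\varepsilon^*|>0$. If also $2n+1$ rows are active, then $\limsup N_k^2|\hat z_k-z^*|>0$.*

*(b) If the scheme is stable and at most $2n$ rows are active, then $\limsup N_k|\hat z_k-z^*|>0$.*

The proof is in section III. One linearization with $p=N_k$ attains all three orders (Theorem 3). For the doubling sequence, $N_k$ is less than twice the last $p$, so these schemes cannot improve on the order of the last solution. Having at most $2n$ active rows corresponds to optimal bases with paired variables, which [1] regards as the usual case. Theorem 5 shows that (b) fails if $S_k$ may grow like a power of $\log N_k$.

Section IV determines the exact worst-case orders without any genericity assumption. In section V, Example 1 gives an explicit lower bound for completely arbitrary extrapolation of the doubling sequence. Example 2 shows that the estimate of the optimal value in [1, Theorem 2] is false when constraints are present.

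One elementary identity is used repeatedly. Suppose that $r_j(z^*)=\rho_j^*e^{i\theta_j}$ with $\rho_j^*>0$ for $j\in I$, and that $\sum_I\lambda_je^{-i\theta_j}H_j=0$ with real $\lambda_j$. Expanding the squares, the cross terms cancel, and

$$\sum_{I}\frac{\lambda_j}{\rho_j^*}\Big(|r_j(z)|^2-\rho_j^{*2}\Big)=\sum_I\frac{\lambda_j}{\rho_j^*}\,|(z-z^*)H_j|^2 . \tag{4}$$

The linearization comes from Streit and Nuttall [2]; see also Glashoff and Roleff [3]. Still [4] and Shapiro [5] bound the error of a single discretization of a semi-infinite program under growth conditions. The estimates in Theorem 3 are of that known kind, and (4) expresses the quadratic growth familiar from Newman and Shapiro [6]. Delahaye and Germain-Bonne [7] proved that no algorithm accelerates every member of a sufficiently rich family of sequences, and Example 1 uses the same principle of indistinguishable inputs. We know of no earlier lower bound for extrapolating these linear programs that holds for almost every problem.

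Error bounds with exponent $2^{-L}$, and chains of quadratic inequalities attaining them, appear in Wang and Pang [8] and Sturm [9]. Section IV and Examples 2 and 3 use their method. What is added is the exact exponent in terms of $m,n,\ell$, and its attainment by solutions of (2).

## II. Optimal bases of the linearized problem for large $p$

Suppose $\varepsilon^*>0$. Let $J$ be the set of active rows, write $r_j(z^*)=\rho_j^*e^{i\theta_j}$ for $j\in J$, and put $s=2n+1-|J|$. Let $\chi_j$ be $1$ for $j\le m$ and $0$ otherwise. The problem is *regular* if two conditions hold.

**R1.** There are $\lambda_j>0$, $j\in J$, with

$$\sum_J\lambda_je^{-i\theta_j}H_j=0,\qquad \sum_J\lambda_j\chi_j=1. \tag{5}$$

**R2.** We have $0\le s\le n$. For each $P\subset J$ with $|P|=s$, the $2n+1$ real linear equations in $x$,

$$e^{-i\psi_j}r_j(z)=\sigma\rho_j(\varepsilon)\ \ (j\in P),\qquad \operatorname{Re}\big(e^{-i\psi_j}r_j(z)\big)=\rho_j(\varepsilon)\ \ (j\in J\setminus P), \tag{6}$$

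are nonsingular at $\psi=\theta$, $\sigma=1$.

The solution $X_P(\psi,\sigma)$ of (6) is then smooth near $(\theta,1)$, where it equals $x^*$. Since $e^{-i\theta_j}r_j(z^*)$ is real, differentiating (6) gives

$$\frac{\partial X_P}{\partial\psi_j}(\theta,1)=0,\qquad j\in J\setminus P. \tag{7}$$

Condition R2 also implies that the active columns $H_j$ span $\mathbb C^n$, and that the vectors $(e^{-i\theta_j}H_j,\chi_j)$, $j\in J$, are independent over $\mathbb R$. By (4), $x^*$ is unique.

**Theorem 2.** *Almost every problem is regular.*

**Proof.** Regularity is invariant under nonsingular complex linear changes of $z$. By Fubini's theorem we may therefore treat all $M$ columns $H_j$ as free data. The exceptional sets below are semialgebraic, hence measurable.

Discard the null set on which some $n$ columns are dependent. For fixed $H$ and $b$, the radii giving feasibility form a convex set, whose interior points give strict feasibility. Discard its boundary.

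The Kuhn–Tucker theorem now gives nonnegative multipliers satisfying (5). By Carathéodory's theorem their support $I$ can be chosen with $|I|\le2n+1$. The columns in $I$ are dependent, so $|I|\ge n+1$ and they span $\mathbb C^n$. By (4), $x^*$ is the only solution of the problem formed from the rows in $I$. Given the data of those rows, another row $j$ is active only if $b_j$ lies on a certain circle. Discarding these null sets for all $I$ gives $J=I$. Hence R1 holds and $0\le s\le n$.

Now fix $J$, $P$, the radii, and some $j_0\in J\setminus P$. Take as parameters $z^*$, $\varepsilon^*$, the $\theta_j$ for $j\in J$, and the $\lambda_j/\lambda_{j_0}$ and $H_j$ for $j\in J\setminus\{j_0\}$. They determine $(H_j,b_j)_{j\in J}$ smoothly, through (5) and $b_j=z^*H_j-\rho_j^*e^{i\theta_j}$. Both the parameters and these data have real dimension $2(n+1)|J|$, so null sets map to null sets. It suffices to prove nonsingularity for almost all parameters.

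Let $(v,\eta)$ solve the homogeneous form of (6) at $(\theta,1)$. Summing real parts with weights $\lambda_j$ gives $\eta=0$. Thus $vH_j=0$ on $P$, and $\operatorname{Re}(e^{-i\theta_j}vH_j)=0$ on the other $2(n-s)$ rows of $J\setminus\{j_0\}$. The determinant of these $2n$ equations is a real polynomial in the $H_j$.

This polynomial is not identically zero. Choose the vectors $e^{-i\theta_j}H_j$ to be the first $s$ unit vectors on $P$, and the remaining unit vectors and their multiples by $i$ on the other rows. The equations then force $v=0$. ∎

Fix regular data $D_0$, and number the residuals so that $1\in J$. The active gradients are independent. Their common kernel is $T\times\{0\}$, where

$$T=\{v:\operatorname{Re}(e^{-i\theta_j}vH_j)=0,\ j\in J\},\qquad \dim_{\mathbb R}T=s.$$

On $T$ the Hessian of the Lagrangian is $\sum_J(\lambda_j/\rho_j^*)|vH_j|^2$, which is positive definite. The Kuhn–Tucker equations therefore have a nonsingular Jacobian. By the implicit function theorem, all data $D$ in a small closed ball $U$ about $D_0$ are regular with the same $J$, and $x^*,\lambda,\theta$ are smooth functions of $D$.

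Let $U'$ be the concentric ball of half the radius. The constants $C,p_0$ and those in $O$-terms below may depend on $U$, but not on $D$, $p$ or $\beta$.

**Theorem 3.** *For $D\in U$ and $p\ge p_0$, every solution of (2) satisfies*

$$|z-z^*|\le C/p,\qquad 0\le\varepsilon^*-\varepsilon\le C/p^2 .$$

*Each tight inequality belongs to a row $j\in J$ and has angle within $C/p$ of $\theta_j$.*

*An optimal basis contains two adjacent inequalities from each row of a set $P$ with $|P|=s$, and one from each other row of $J$. Its vertex is $X_P(\psi,\sec(\pi/p))$, where $\psi_j$ is the basic angle of row $j$, or the bisector of its two basic angles. If $s=0$, then $|z-z^*|\le C/p^2$.*

**Proof.** Since $x^*$ satisfies (2), $0\le\varepsilon\le\varepsilon^*$. By (3), (4) and (5),

$$\frac{\varepsilon^{*2}-\varepsilon^2}{\varepsilon^*}+\sum_J\frac{\lambda_j}{\rho_j^*}|(z-z^*)H_j|^2\le\tan^2(\pi/p)\sum_J\lambda_j\rho_j^* .$$

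This gives the first two estimates. For large $p$, rows outside $J$ are slack and all the polygons have positive inradius. A row then has at most two tight inequalities. They are adjacent, with angles within $\pi/p$ of $\arg r_j(z)=\theta_j+O(1/p)$.

Let $w_{j\theta}\ge0$ be the dual weights of an optimal basis, so that

$$\sum w_{j\theta}\,(e^{-i\theta}H_j,\chi_j)=(0,1). \tag{8}$$

Let $\Lambda_j$ be their sum in row $j$. Subtracting (5) gives

$$\sum_J(\Lambda_j-\lambda_j)(e^{-i\theta_j}H_j,\chi_j)=O\Big(\sum_J\Lambda_j/p\Big).$$

By independence, $\Lambda_j=\lambda_j+O(1/p)>0$. Every active row therefore occurs in the basis, and exactly $s$ occur twice. Two adjacent tight inequalities place $r_j(z)$ at a corner of its polygon, which gives (6) with $\sigma=\sec(\pi/p)$.

If $s=0$, all the weights are positive and the solution is unique. The last estimate then follows from (7). ∎

The next proof uses the following tube estimate [10, Theorem 1.1]. Let $Z$ be the zero set of a nonzero real polynomial, and let $0<\delta\le R$. The fraction of any ball of radius $R$ lying within $\delta$ of $Z$ is at most $C\delta/R$, where $C$ depends only on the degree and the dimension.

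**Theorem 4.** *Fix $p\ge p_0$, $\beta$ and $0<\delta\le1/p$. For all $D\in U'$ outside a set of measure at most $Cp\delta$, the linearized problems with data within $\delta$ of $D$ have unique solutions, a common tight set and a common optimal basis.*

**Proof.** Cover $U'$ by balls of radius $1/p$, centered in $U'$, of bounded total volume. Fix one. Its double lies in $U$ for large $p$, and there each $\theta_j$ varies by $O(1/p)$. By Theorem 3, the inequalities that are tight at a solution anywhere in the doubled ball belong to a set $F$ of bounded size.

Form the matrix of coefficients and right-hand sides of $F$, and append the objective as another row. Its minors are boundedly many polynomials of bounded degree in the data. Let $Z$ be the zero set of the product of those that do not vanish identically. Discard the points within $\delta$ of $Z$. By the tube estimate, the total measure discarded from all the balls is at most $Cp\delta$.

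Let $D$ be a remaining point, and choose an optimal basis there. By Cramer's rule, its dual weights and the slacks of $F$ at its vertex are quotients of minors. Each therefore has constant sign, possibly zero, within distance $\delta$ of $D$.

We claim that the weights are positive. Since $\Lambda_1>0$, the coefficient of $H_1=A_1$ in (8) is nonzero. Replace the weights by nearby positive ones with the same normalization. A small change in $A_1$ restores (8) and leaves the basis nonsingular. Thus none of the minors giving the weights vanishes identically, and so none vanishes at $D$.

Within distance $\delta$ of $D$, the vertex of this basis is consequently the unique solution of the program restricted to $F$, and its tight set is constant. Every solution of the full program solves the restricted one, because only slack inequalities were removed. ∎

## III. Extrapolation of the linearized solutions

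Two facts limit extrapolation as long as the bases do not change. The linearized solutions are affine in the right-hand sides, while the exact value is curved. They are also nearly blind to a certain change in $A$ that moves the exact solution.

**Proof of Theorem 1.** By Theorem 2 and a countable covering, it suffices to work near regular data $D_0$. For each assertion we choose a smooth vector field $V$ on the data. Dots denote derivatives along its flow $D(\tau)$.

*Step 1. A field for the value.* Differentiate $|r_j(z^*)|=\rho_j^*$ with only $(b_j)_{j\in J}$ varying, and sum with weights $\lambda_j$. This gives

$$\dot\varepsilon^*=-\sum_J\lambda_j\operatorname{Re}(e^{-i\theta_j}\dot b_j).$$

Suppose the Hessian of $\varepsilon^*$ in these variables vanished at $D_0$. Then each $\lambda_je^{-i\theta_j}$, and hence each $\theta_j$, would have zero derivative there. Differentiating $b_j=z^*H_j-\rho_j(\varepsilon^*)e^{i\theta_j}$ would factor the identity map of $\mathbb R^{2|J|}$ through $\mathbb R^{2n+1}$. This is impossible because $|J|\ge n+1$. Some constant field $V$, changing only $b$, therefore has $\ddot\varepsilon^*\ne0$ at $D_0$.

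*Step 2. A field for the vector when $s=0$.* Let $G$ be the matrix of active gradients, which is now square and nonsingular. Move one $b_j$, $j\in J$, with constant velocity $ie^{i\theta_j(D_0)}$. Differentiating the active equations at $D_0$ gives $\dot x^*=0$. Differentiating again shows that $G\ddot x^*$ is $-1/\rho_j^*$ times the $j$-th unit vector. As $j$ varies, these vectors $\ddot x^*$ form a basis of $\mathbb R^{2n+1}$. One of them has $\ddot z^*\ne0$.

*Step 3. A field for the vector when $s\ge1$.* Choose $v\in T\setminus\{0\}$ at $D_0$, and a column $u$ with $\operatorname{Re}(e^{-i\theta_1}vu)\ne0$. Define $V$ by

$$\dot A_1=u,\qquad \dot f_1=z^*(D)\,u, \tag{9}$$

with the other data fixed. Suppose $\dot z^*=0$ at $D_0$. Then all the $r_j(z^*)$ are stationary, and differentiating (5) gives

$$\sum_J\dot\lambda_je^{-i\theta_j}H_j+\lambda_1e^{-i\theta_1}u=0 .$$

Multiplying by $v$ and taking real parts contradicts the choice of $u$. Hence $\dot z^*\neq0$.

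Put $\alpha=2$ in Steps 1 and 2, and $\alpha=1$ in Step 3. Scale $V$ so that $|V|\le1$, and shrink $U$. There is then a fixed real coordinate of $x^*$, belonging to the value or the vector as appropriate, whose $\alpha$-th derivative has modulus at least $2\gamma>0$ throughout $U$. Let $\Phi_k(D)$ be that coordinate of $\hat x_k-x^*$.

*Step 4. Freezing the bases.* Fix $0<h<1$ and put $\delta=h/N_k$. Apply Theorem 4 to every $q\in Q_k$ with $p_q\ge p_0$. The measure discarded is at most

$$\sum_q Cp_q\delta\le Ch,$$

with $C$ independent of $h$ and $k$.

Only finitely many linearizations in the list have $p_q<p_0$. Their solutions are vertices and are semialgebraic functions of $D$. On an open set of full measure they are therefore smooth, with locally constant tight sets. Restrict $D$ to a compact subset of that open set, discarding further measure at most $h$.

Call the remaining points of $U'$ *good*. For large $k$ and good $D$, all tight sets used at stage $k$ are constant along $D(\tau)$, $0\le\tau\le\delta$.

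*Step 5. The error along the flow.* In case (a), only $b$ moves, and it moves linearly. A vertex with a fixed tight set is affine in $b$. Thus $\hat x_k$ is affine in $\tau$, and $|\ddot\Phi_k|\ge2\gamma$.

In case (b), let $p_q\ge p_0$ and differentiate (6) with $\psi$ and $\sigma$ fixed. By (9), the only inhomogeneous term comes from

$$z^{(q)}\dot A_1-\dot f_1=(z^{(q)}-z^*)u=O(1/p_q).$$

The matrices in (6) have uniformly bounded inverses, so $|\dot x^{(q)}|\le C/p_q$. For the finitely many remaining $q$, the same bound holds with a constant $C_h$ depending on $h$. The Lipschitz constant of $\hat z_k$ in $\tau$ is therefore at most $C_hS_k$, which tends to zero. For large $k$,

$$|\Phi_k(D(\tau))-\Phi_k(D(\tau'))|\ge\gamma|\tau-\tau'| .$$

In either case, the set of $\tau\in[0,\delta]$ with $|\Phi_k|\le t$ has measure at most $6(t/\gamma)^{1/\alpha}$. This is immediate for $\alpha=1$. For $\alpha=2$, the interval where $|\dot\Phi_k|\le\sqrt{\gamma t}$ has length at most $2\sqrt{t/\gamma}$. Each of the two complementary intervals contributes at most $2\sqrt{t/\gamma}$ more.

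*Step 6. Averaging.* Let $U''$ be a smaller ball concentric with $U'$, and put

$$E_k=\{D\in U'':|\Phi_k(D)|\le(h^2/N_k)^\alpha\}.$$

By Step 5, a trajectory starting at a good point spends a fraction $O(h)$ of the time interval $[0,\delta]$ in $E_k$. For large $k$, the preimage of $E_k$ under the flow at each of these times lies in $U'$ and has at least half the measure of $E_k$. Averaging over $\tau$ and using Step 4 gives

$$\operatorname{meas}E_k\le Ch\qquad\text{for all large }k, \tag{10}$$

with $C$ independent of $h$.

A point of $U''$ at which $N_k^\alpha\Phi_k\to0$ belongs to all but finitely many $E_k$. By Fatou's lemma, such points have measure at most $Ch$. Since $h$ was arbitrary, they form a null set. ∎

The stability assumption in (b) is nearly the weakest possible.

**Theorem 5.** *There is a nonlinear scheme, using rotated linearizations, with $S_k=O(\log^8N_k)$ and $|\hat z_k-z^*|=O(N_k^{-2})$ for almost every problem.*

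**Proof.** At stage $k$ take $p=2^k$ and $\Delta=1/(k^2p)$. Solve (2) for the $2M^2+1$ rotations $\beta\in\{0,\pm\Delta\}^M$ having at most two nonzero entries. Thus $N_k=(2M^2+1)p$.

Read $J$ from the tight set at $\beta=0$, and let $z^0$ be the solution vector there. In the variables $\beta_j$, $j\in J$, form the central difference gradient $\hat g$ and Hessian $\hat W$ of $\varepsilon$, and the central difference Jacobian $\hat Y$ of $z$. Identifying $\mathbb C^n$ with $\mathbb R^{2n}$, put

$$\hat z_k=z^0-\hat Y\hat W^{-1}\hat g \tag{11}$$

on the inputs for which $|\hat g|\le k/p$, $\|\hat Y\|\le k$ and $\|\hat W^{-1}\|\le k$.

A change of size $\eta$ in the inputs changes $\hat g$ and $\hat Y$ by $O(\eta pk^2)$, and $\hat W$ by $O(\eta p^2k^4)$. By the identity $W_1^{-1}-W_2^{-1}=W_1^{-1}(W_2-W_1)W_2^{-1}$, formula (11) has Lipschitz constant $O(pk^8)$ on these inputs. Extend each real coordinate to all inputs with the same constant. Then $S_k=O(k^8)$.

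For a regular problem, consider $(z,\varepsilon)=X_P(\theta+t,1)$ and put $\xi_j=\arg r_j(z)-\theta_j$. Then $\xi_j=t_j$ on $P$, and $|r_j(z)|=\rho_j(\varepsilon)\sec(t_j-\xi_j)$ on $J$. Identity (4) becomes

$$\frac{\varepsilon^2-\varepsilon^{*2}}{\varepsilon^*}=\sum_J\frac{\lambda_j}{\rho_j^*}|(z-z^*)H_j|^2-\sum_{J\setminus P}\frac{\lambda_j}{\rho_j^*}\,\rho_j(\varepsilon)^2\tan^2(t_j-\xi_j).$$

So $\varepsilon$ has a critical point at $t=0$. By (7), the linear part $Yt$ of $z-z^*$ depends only on $(t_j)_{j\in P}$. It is injective in those variables because $\xi_j=t_j$ on $P$. In the local coordinates $t_j$ ($j\in P$) and $t_j-\xi_j$ ($j\in J\setminus P$), the Hessian of $\varepsilon$ splits into a positive definite and a negative definite block. Hence its Hessian $W$ in $t$ is nonsingular.

Rotating the angles by $\beta$ amounts to multiplying each row by $e^{-i\beta_j}$. After rotating the unknowns to restore the form of the bounds, this changes the data by $O(\Delta)$. By Theorem 4, outside a subset of $U'$ of measure $O(k^{-2})$, the programs at stage $k$ have unique solutions and a common optimal basis. By the Borel–Cantelli lemma, for almost every problem this holds at all large $k$.

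Their solutions are then $X_P(\theta+t+\beta,\sec(\pi/p))$, with a common $t=O(1/p)$. Taylor's theorem gives

$$z^0=z^*+Yt+O(p^{-2}),\qquad \hat g=Wt+O(p^{-2}),$$

$$\hat Y=Y+O(1/p),\qquad \hat W=W+O(1/p).$$

Thus (11) applies for large $k$ and yields $\hat z_k=z^*+O(p^{-2})$. ∎

## IV. Orders of convergence for arbitrary problems

From here on, $\beta=0$ and $p=4,8,16,\dots$, as in [1]. Any solution of (2) is denoted by $(z(p),\varepsilon(p))$.

**Theorem 6.** *Let $H_1,\dots,H_M$ span $\mathbb C^n$, let $\rho_j\ge0$, and suppose that $K=\{z:|r_j(z)|\le\rho_j\text{ for all }j\}$ is nonempty. Put $L=\min(n,M-n)$. As $\delta\to0$, all points satisfying $|r_j(z)|\le\rho_j+\delta$ for every $j$ lie within $O(\delta^{2^{-L}})$ of $K$.*

**Proof.** Use induction on $n$, the case $n=0$ being trivial. Delete zero columns, which cannot increase $L$, and translate so that $0\in K$. The points under consideration are bounded, since the columns span.

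If some $z^\circ$ is strictly feasible, then $(1-C\delta)z+C\delta z^\circ\in K$ for a suitable $C$. If some $\rho_j=0$, then $z$ is within $O(\delta)$ of the hyperplane $zH_j=0$, and induction applies there to the other $M-1$ rows.

Otherwise, no direction strictly decreases all the rows active at $0$. Gordan's theorem gives positive multipliers, on a nonempty set $I$ of these rows, for which (4) holds with $z^*=0$. Hence $zH_j=O(\sqrt\delta)$ on $I$.

The columns in $I$ are dependent, so their complex rank $k$ satisfies $1\le k\le|I|-1$. The point $z$ is within $O(\sqrt\delta)$ of their common kernel, on which the rows in $I$ hold automatically. Its projection violates the other rows by $O(\sqrt\delta)$. Since

$$\min\big(n-k,\ M-|I|-(n-k)\big)\le L-1,$$

induction on the kernel gives the result. ∎

**Theorem 7.** *Put $\mu=\min(n,\ell)$ and $\nu=\min(n,m+\ell)$. For every feasible problem, with set $K^*$ of optimal vectors,*

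$$0\le\varepsilon^*-\varepsilon(p)=O\big(p^{-2^{1-\mu}}\big),\qquad \operatorname{dist}(z(p),K^*)=O\big(p^{-2^{1-\nu}}\big).$$

*For every $m,n\ge1$ and $\ell\ge0$, each order is attained by some problem. The second is attained by suitable optimal vertices of the linearizations of a strictly feasible problem.*

**Proof.** Clearly $\varepsilon(p)\le\varepsilon^*$. By (3), $z(p)$ violates the $n+\ell$ constraints and bounds by $O(p^{-2})$. Theorem 6 gives a feasible vector within $O(p^{-2^{1-\mu}})$ of it. The residuals of that vector are at most $\varepsilon(p)\sec(\pi/p)+O(p^{-2^{1-\mu}})$, which proves the first estimate.

For the second, apply Theorem 6 to all the rows, with radii $\rho_j^*$. Attainment is shown in section V. ∎

## V. Examples

The examples can be enlarged to prescribed dimensions by repeating rows, or by adding unknowns that occur only in their own bounds.

**Example 1** limits every extrapolation of the doubling sequence, including unstable ones and ones that use the dual solutions. Let $m=n=1$, $\ell=0$ and $\omega=e^{-2\pi i/3}$. For real $t$, consider

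$$\text{minimize }|\omega z-(3+it)|\quad\text{subject to }|z|\le1 .$$

Its solution is

$$\omega z^*=\frac{3+it}{\sqrt{9+t^2}},\qquad \varepsilon^*=\sqrt{9+t^2}-1 .$$

Put $\phi=\pi/p$ and suppose $|t|\le\phi$. The residual inequality with angle $\pi$ says that $\varepsilon\ge3-\operatorname{Re}(\omega z)$. The corners of the polygon for $z$ have arguments that are odd multiples of $\phi$. Since $2p/3$ is at distance $1/3$ from an odd integer, this lower bound is minimized only at

$$\omega z(p)=e^{\pm i\phi/3}\sec\phi,\qquad \varepsilon(p)=3-\sec\phi\cos(\phi/3)>\tfrac32 . \tag{12}$$

The sign alternates as $p$ doubles. All the other residual inequalities are slack at this point, because

$$|t|+\sec\phi\,\sin(\phi/3)\le\tfrac32\tan\phi<\varepsilon(p)\tan\phi .$$

Thus (12) is the unique solution. Its three tight inequalities determine the dual solution, independently of $t$.

All the problems with $|t|\le\pi/p$ therefore have identical primal solutions, dual solutions and bases at every level $4,8,\dots,p$. Compare $t=\pi/p$ with $t=-\pi/p$ for the vector, and with $t=0$ for the value. Any procedure using only this information has worst-case errors on these problems of at least

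$$\frac{\phi}{\sqrt{9+\phi^2}}>\frac1p\ \ \text{in }z,\qquad \frac{\sqrt{9+\phi^2}-3}{2}>\frac{0.8}{p^2}\ \ \text{in }\varepsilon .$$

The unextrapolated vector already has error at most $2\pi/(3p)+O(p^{-2})$.

At $t=0$, the error in $z(p)$ is asymptotic to $\pi/(3p)$. The error in the Richardson vector $2z(p)-z(p/2)$ is asymptotic to $4\pi/(3p)$, four times as large. Also $\varepsilon^*-\varepsilon(p)\sim4\phi^2/9$, which attains the first order of Theorem 7 when $\ell=0$.

**Example 2** attains that order when $\mu\ge1$. Put $z_0=0$ and $w_k=z_k+1+iz_{k-1}$, and consider

$$\text{minimize }|z_\mu-i|\quad\text{subject to }|z_k-1|\le1,\ \ |w_k|\le1\quad(k=1,\dots,\mu).$$

If $z_{k-1}=0$, the two discs containing $z_k$ meet only at $0$. Hence $z^*=0$ and $\varepsilon^*=1$.

Let $y_k=\frac14(4/p)^{2^{1-k}}$. Then $y_1=1/p$, $y_k\le\frac14$, and $y_{k-1}=4y_k^2$ for $k\ge2$. Take

$$z_1=iy_1,\qquad z_k=y_k^2+iy_k\quad(k\ge2). \tag{13}$$

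The two rows with $k=1$ satisfy (2), since $1/p\le\tan(\pi/p)$. For $k\ge2$, write $y=y_k$ and note that $0\le\operatorname{Re}z_{k-1}\le16y^4\le y/4$. Then

$$|z_k-1|^2=1-y^2+y^4<1,\qquad |w_k|^2\le(1-3y^2)^2+\tfrac{25}{16}y^2<1 . \tag{14}$$

So (13) is feasible for the linearized problem. Its residual is at most $1-y_\mu+y_\mu^2$, and therefore

$$\varepsilon^*-\varepsilon(p)\ge\frac3{16}\Big(\frac4p\Big)^{2^{1-\mu}} .$$

For $n=\ell=5$ and $p=1024$, the relative error exceeds $0.13$. The estimate $\varepsilon^*\le\varepsilon(p)\sec(\pi/p)$ in [1, Theorem 2] would make it less than $5\times10^{-6}$. The proof of that estimate compares $\varepsilon^*$ with the largest residual of $z(p)$. This comparison is valid when $z(p)$ is feasible for (1), and in particular for unconstrained systems, but not in general.

**Example 3** attains the second order of Theorem 7. Keep the bounds $|z_k-1|\le1$. Take $w_1$ as a residual, and distribute $w_2,\dots,w_\nu$ among the other residuals and the constraints, the latter with radius 1. The problem is strictly feasible: take every $z_k=\frac1{16}+\frac i4$ and use (14) with $y=\frac14$.

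Both (1) and (2) imply $\operatorname{Re}z_1\ge0$ and $\varepsilon\ge1+\operatorname{Re}z_1$, while $z=0$ attains $\varepsilon=1$. Thus $\varepsilon^*=\varepsilon(p)=1$, and every exact solution has $z_1=\dots=z_\nu=0$.

The point (13) solves the linearized problem. Maximizing $\operatorname{Im}z_\nu$ over the optimal face gives an optimal vertex whose distance from $K^*$ is at least $\frac14(4/p)^{2^{1-\nu}}$. We do not assert that the pivoting rules of [1] select this vertex.

## VI. Concluding remarks

Theorem 1 does not conflict with the computations in [1]. In Tables 3, 5 and 7 there, for $p\ge32$, every basic variable with a non-negligible value stays at a fixed angle that is a multiple of $2\pi/32$. Those problems are specially aligned with the doubling grid. Estimate (10) shows that the failure of extrapolation is not confined to rare stages: at every sufficiently late stage it affects most problems near any regular one.

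Our lower bounds do not apply to methods that return to the original data, such as the Newton iteration also proposed in [1], or to adaptively chosen angles. Schemes that use the numerical dual weights are covered only by Example 1. Whether Theorem 1(b) holds for unstable linear schemes whose coefficients do not depend on the tight sets is left open.
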